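\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemm}{Lemma}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\title{On the tractability of multivariate Pareto interaction models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Extremal graphical models on general graphs are almost always taken to be H\"usler--Reiss, largely for computational reasons. We classify the alternatives by the worst-case cost of computing a tail dependence coefficient. The models considered are generated by a finite set of potentials of any order that are continuous, efficiently computable and of at least linear growth. These are placed with positive weights on arbitrary graphs, together with a free linear term. Exactly three cases occur. If the potentials are quadratic, the model is H\"usler--Reiss and the coefficient can be computed to any number of digits in polynomial time. If they are convex but not all quadratic, this task is \#P-hard, but the coefficient has a polynomial-time randomized approximation scheme. In every other case, it is NP-hard even to tell nearly complete tail dependence from near tail independence.
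\end{abstract}

\section{Introduction and main result}

The joint behavior of several variables above a high threshold is described, in the limit, by a multivariate Pareto distribution \citep{RT06}. A random vector $Y=(Y_1,\dots,Y_d)$ with density $f$ has such a distribution when $f$ vanishes outside $\cL:=[0,\infty)^d\setminus[0,1]^d$, is homogeneous of order $-(d+1)$ on $\cL$, and gives the same probability to each event $\{Y_i>1\}$. The extremal graphical models of \citet{EH20} make these distributions usable in high dimensions by letting $f$ factorize into terms that involve few variables. On trees and block graphs, the factors can be chosen freely. On general graphs, nearly all available methodology concerns the H\"usler--Reiss family; see \citet{EHLR24} for a survey. This paper asks which other factors could be used.

We work on the scale $x=\log y$ and write $\osc(x):=\max_i x_i-\min_i x_i$. A function on $\R^d$ is \emph{invariant} if it does not change when a multiple of $\bone=(1,\dots,1)$ is added to its argument. The integral $\int g$ of an invariant function is always taken over a hyperplane $\{x_i=0\}$, and does not depend on $i$.

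\begin{defin}\label{def:model}
A \emph{potential} of order $r\ge2$ is a continuous invariant function $V:\R^r\to\R$ such that $V\ge c\osc-C$ for some $c,C>0$. Let $\cV$ be a finite, non-empty set of potentials. An \emph{energy} is a function on $\R^d$, for any $d\ge2$, of the form
\begin{equation}\label{eq:energy}
H(x)=\mu^\top x+\sum_a\theta_aV_a(x_{I_a}),\qquad \mu^\top\bone=1,
\end{equation}
where the sum is finite, $\theta_a>0$, $V_a\in\cV$, and each $I_a$ is a tuple of distinct indices. Define the invariant functions $H_i(x):=H(x)-x_i$ and the constants $Z_i:=\int e^{-H_i}$. The \emph{interaction model generated by $\cV$} consists of the densities
\begin{equation}\label{eq:density}
f(y)\propto\exp\big\{-H\big(\log(Z_1y_1),\dots,\log(Z_dy_d)\big)\big\}\prod_{i=1}^dy_i^{-1},\qquad y\in\cL,
\end{equation}
obtained from all energies for which $Z_1,\dots,Z_d$ are finite.
\end{defin}

Since $H(x+t\bone)=H(x)+t$, the measure $e^{-H(x)}dx$ gives mass $Z_ie^{-t}$ to $\{x_i>t\}$. Hence \eqref{eq:density} is a multivariate Pareto density. It factorizes on the graph that joins two indices whenever they share a tuple $I_a$. The same calculation shows that, for $i\in A\subseteq\{1,\dots,d\}$,
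\begin{equation}\label{eq:chi}
\chi_A:=P\Big(\min_{j\in A}Y_j>1\,\Big|\,Y_i>1\Big)=\int\min_{j\in A}\frac{e^{-H_j}}{Z_j}.
\end{equation}
For $A=\{i,j\}$ this is the \emph{tail dependence coefficient} $\chi_{ij}$, the most basic summary of an extreme value model.

\begin{ex}[H\"usler--Reiss distributions]\label{ex:HR}
If all potentials are quadratic polynomials, then \eqref{eq:density} is the Pareto form of the distribution of \citet{HR89}, and its precision matrix in the sense of \citet{HES22} is the Hessian $\Theta$ of $H$. By \eqref{eq:chi}, $\chi_{ij}$ is the overlap of two normal densities with the same covariance. Thus
\begin{equation}\label{eq:HR}
\chi_{ij}=2-2\Phi\big(\Gamma_{ij}^{1/2}/2\big),\qquad\Gamma_{ij}=\Theta^+_{ii}+\Theta^+_{jj}-2\Theta^+_{ij},
\end{equation}
where $\Phi$ is the standard normal distribution function and $\Theta^+$ is the pseudoinverse of $\Theta$.
\end{ex}

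\begin{ex}[Other potentials]
Let $\bar x$ be the average of the entries of $x$. The logistic and Dirichlet distributions have energies with a single potential $\log\sum_ie^{\alpha(x_i-\bar x)}$, $\alpha\ne0$, which is convex. Potentials of order two have the form $v(x_2-x_1)$. The choices $v(u)=|u|$ and $v(u)=\cosh u$ are convex. The choice $v(u)=-\log(e^{-u^2}+e^{-10u^2})$, which comes from mixing two H\"usler--Reiss distributions, is not.
\end{ex}

\citet{L23} proved that, for $d\ge3$, an exponential family of multivariate Pareto distributions whose interactions have the product form $\Theta_{ij}T_i(y_i)T_j(y_j)$, with every pair allowed to interact, must be H\"usler--Reiss. This is now cited as a reason to concentrate on that family \citep{ELV22}. Definition~\ref{def:model} supplies many sparse models whose interactions do not have product form, so the practical question behind that result remains: is any of them tractable? We answer it for every finite set of efficiently computable potentials.

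Some conventions are needed. The set $\cV$ is fixed. A potential is \emph{efficiently computable} if its value at a rational point $x$ can be found within $2^{-N}$ in time polynomial in $N$, $\osc(x)$ and the bit length of $x$. An \emph{instance} consists of an energy with rational $\mu$ and $\theta_a$, written in binary, and a positive integer $R$, written in unary, such that each $H_i$ has a minimum and
\begin{equation}\label{eq:R}
H_i(x)\ge\min H_i+\osc(x)/R-R,\qquad x\in\R^d.
\end{equation}
This is a quantitative form of integrability. For convex potentials, such an $R$ exists if and only if all $Z_i$ are finite. To compute $\chi_{ij}$ \emph{exactly} means to find it within $2^{-N}$, with $N$ given in unary. A \emph{fully polynomial randomized approximation scheme} (FPRAS) achieves relative error $\eps$ with probability at least $3/4$, in time polynomial in $1/\eps$ and the size of the instance. Hardness for \#P is meant under polynomial-time Turing reductions.

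\begin{thm}\label{thm}
Let $\cV$ be a finite, non-empty set of efficiently computable potentials, and consider the interaction model that it generates.
\begin{itemize}
\item[(i)] If every potential is quadratic, the model consists of H\"usler--Reiss distributions and $\chi_{ij}$ can be computed exactly in polynomial time.
\item[(ii)] If every potential is convex and at least one is not quadratic, then computing $\chi_{ij}$ exactly is \#P-hard, but $\chi_{ij}$ has an FPRAS.
\item[(iii)] If some potential is not convex, then for every fixed $\eps\in(0,1/2)$ it is NP-hard to distinguish instances with $\chi_{ij}\le\eps$ from instances with $\chi_{ij}\ge1-\eps$.
\end{itemize}
\end{thm}

Assume that $\mathrm{NP}\ne\mathrm{RP}$. Among the models of Theorem~\ref{thm}, the H\"usler--Reiss models are then the only ones with an efficient analogue of formula \eqref{eq:HR}. No symmetry, smoothness or product form is required for this characterization. If Monte Carlo accuracy is enough, the tractable class is much larger, and it is exactly the class of log-concave models. Outside it, one cannot even simulate from $Y\mid Y_i>1$ in polynomial time within total variation distance $1/4$, since this would decide the problem in (iii). For potentials of order two, $e^{-v(x_2-x_1)}$ is totally positive of order two if and only if $v$ is convex. For pairwise models, the boundary of approximability is therefore the extremal total positivity of \citet{REZ23}.

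\begin{rem}\hfill
\begin{enumerate}
\item The hardness statements concern the worst case over all graphs. The instances constructed have some vertices of high degree, and no hardness is claimed for planar graphs or graphs of bounded degree.
\item As in \citet{LO23}, the vector $\mu$ is not tied to the interaction parameters, and the proofs use this freedom. Margins are standardized by the rescaling in \eqref{eq:density}, which removes $\mu$ altogether in the quadratic case.
\item Part (i) is about bivariate coefficients. For large sets $A$, the H\"usler--Reiss coefficient $\chi_A$ involves multivariate normal probabilities, and we only claim that it has an FPRAS.
\item Part (iii) is not caused by the difficulty of finding a mode. It applies to $v(u)=|u|+|u|^{1/2}$, for which every $H_i$ with $Z_i<\infty$ is minimized at the origin.
\end{enumerate}
\end{rem}

The closest precedents concern variables with finitely many states. \citet{BG05} and \citet{CCL13} classify the exact computation of partition functions, and \citet{TZ16} classify energy minimization, with the maximum cut problem as the source of hardness. For approximate counting, even the Boolean classification of \citet{DGJ10} has an intermediate class, defined by equivalence to counting independent sets in bipartite graphs. No such class arises in Theorem~\ref{thm}. The contrast in (ii) parallels the one for volumes of polytopes \citep{DF88,DFK91}, and its algorithmic half is an application of known methods for log-concave integration \citep{DFK91,AK91}. From counting complexity we also borrow series and parallel compositions \citep{JVW90} and low-temperature reductions from maximum cut \citep{JS93}.

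The main work is to obtain hardness from an arbitrary prescribed potential, when the variables are real and homogeneity forbids any term that pins a single one of them. Both reductions use long chains, whose effective potential is nearly quadratic by the central limit theorem. The quadratic limit is used in (iii), and the first correction to it is used in (ii).

Theorem~\ref{thm} follows from four lemmas, which are proved in Section~\ref{sec:proofs}. The first two settle approximation and also cover the constants $Z_i$.

\begin{lemm}\label{lem:approx}
If all potentials in $\cV$ are convex and efficiently computable, then $Z_i$ and $\chi_A$ have an FPRAS, where $i$ and $A$ are part of the input.
\end{lemm}

\begin{lemm}\label{lem:nonconvex}
If some potential in $\cV$ is not convex, the conclusion of Theorem~\ref{thm}(iii) holds, and it is NP-hard to approximate $Z_i$ within any constant factor. No computability is required.
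\end{lemm}

The other two concern exact computation. Call a probability density $w$ on $\R$ \emph{admissible} if it is positive, continuous and $O(e^{-2|u|})$. Let $q$ be the density of the difference of two independent variables with density $w$. For a connected multigraph $G$, with loops allowed, put
\[
T(G):=\int\prod_{uv\in E(G)}q(x_u-x_v).
\]
The \emph{ratio problem for $w$} is to compute $T(G)/T(G')$ with relative error $2^{-N}$, given $N$ in unary and two connected bridgeless multigraphs with the same number of vertices and the same number of edges.

\begin{lemm}\label{lem:ratio}
If $w$ is admissible and not normal, the ratio problem for $w$ is \#P-hard.
\end{lemm}

\begin{lemm}\label{lem:reduction}
If all potentials in $\cV$ are convex and efficiently computable, and at least one is not quadratic, there is an admissible, non-normal $w$ whose ratio problem reduces in polynomial time to the exact computation of $\chi_{ij}$.
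\end{lemm}

These lemmas give (ii) and (iii). For (i), the coefficients of the potentials can be found to any precision by interpolation. The non-zero eigenvalues of $\Theta$ are at most exponentially large and, by \eqref{eq:R}, at least inverse polynomial. Thus \eqref{eq:HR} can be evaluated in polynomial time by linear algebra and the power series of $\Phi$.

\section{Proofs}\label{sec:proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $\cV$ and on objects already fixed, but not on the input of a reduction.

\subsection{Networks and long chains}\label{sec:networks}

A \emph{network} is an invariant function $F(x)=t^\top x+\sum_a\theta_aV_a(x_{I_a})$, with rational $t$ and rational $\theta_a>0$, such that $F-2\osc$ is bounded below. It comes with an ordered pair $(i,j)$ of distinct indices, its \emph{terminals}. Additive constants in $F$ play no role. The network is \emph{strong} if $F-3\osc$ is bounded below. Its \emph{increment} is the random variable $U=x_j-x_i$ under the probability density proportional to $e^{-F}$. By dominated convergence, the increment of a strong network has an admissible density.

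Networks can be placed on the edges of a connected multigraph by identifying their terminals with its vertices and keeping their other variables disjoint. The total oscillation is at most the sum of the oscillations of the pieces. Hence the result is a network, and it is strong if all pieces are. In a series composition, independent increments are added. In a parallel composition, their densities are multiplied and renormalized. Reversing the terminals changes the sign of the increment.

To a network we attach the energy $H=F+(x_i+x_j)/2$. If $U$ is symmetric, then $Z_i=Z_j$, and \eqref{eq:chi} gives
\begin{equation}\label{eq:chiU}
\chi_{ij}=\chi(U):=\frac{\E e^{-|U|/2}}{\E e^{U/2}}.
\end{equation}
We have $|H_l-F|\le\osc$ for every $l$. Therefore, if $F\ge2\osc-B$, then \eqref{eq:R} holds for any positive integer
\begin{equation}\label{eq:Rbound}
R\ge B+F(x^0)+\osc(x^0),
\end{equation}
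where $x^0$ is any point. Taking $x^0=0$ shows that polynomially many copies of finitely many fixed networks always form an instance of polynomial size.

Now let $w$ be admissible, let $q$ be as above, and let $\sigma^2$ be the variance of $q$. Write $q_k$ for the $k$th convolution power of $q$, and set
\[
D_k(u):=\log\frac{q_k(0)}{q_k(u)},\qquad Q_k(u):=kD_k(u),\qquad Q(u):=\frac{u^2}{2\sigma^2}.
\]
The Fourier transform of $q$ is non-negative and integrable, so $D_k\ge0$. If $w$ is not normal, neither is $q$, by Cram\'er's decomposition theorem \citep{Luk70}. Since $q$ is even and has exponential moments, its first non-zero cumulant beyond the variance then has some even order $2\ell\ge4$. Write this cumulant as $(2\ell)!\,\sigma^{2\ell}\kappa$. If $w$ is normal, put $\ell=2$ and $\kappa=0$. Let $\mathrm{He}(s)=h_0+h_2s^2+h_4s^4+\cdots$ be the monic Hermite polynomial of degree $2\ell$ for the standard normal law. Its coefficients $h_0$ and $h_4$ are non-zero.

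\begin{lemm}\label{lem:chains}
Put $\tau=k^{1-\ell}$. As $k\to\infty$,
\begin{align}
\sigma\sqrt k\,q_k(\sigma\sqrt k\,s)&=\Phi'(s)\{1+\kappa\tau\mathrm{He}(s)\}+O(\tau/k)&&\text{uniformly on }\R,\label{eq:edge}\\
D_k(\sigma\sqrt k\,s)&=s^2/2-\kappa\tau\{\mathrm{He}(s)-h_0\}+O(\tau/k)&&\text{uniformly on bounded sets}.\label{eq:D}
\end{align}
Moreover, $Q_k\to Q$ locally uniformly, and $Q_k(u)\ge\min\{Q(u)/2,\sqrt k|u|/4\}-1$ for all $u$ and all large $k$.
\end{lemm}

\begin{proof}
If a law has $p$ moments and an integrable characteristic function, the density of its normalized $k$-fold sum differs from its Edgeworth expansion of order $p$ by $o(k^{1-p/2})$, uniformly \citep[Section XVI.2, Theorem 2]{F71}. Take $p=2\ell+2$. The terms of odd order and those of order below $2\ell$ vanish, which gives \eqref{eq:edge}. Taking logarithms and using $\tau^2\le\tau/k$ gives \eqref{eq:D}. In particular, $Q_k(u)=Q(u)\{1+O(\tau)\}+O(\tau)$ whenever $u/\sqrt k$ stays bounded.

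For the tails, write $q_k=q_{k_1}*q_{k_2}$ with $k_1=\lfloor k/2\rfloor$. Both factors are bounded by $C/\sqrt k$, by \eqref{eq:edge}, and both satisfy
\[
\int e^{|v|/\sqrt k}q_{k_j}(v)\,dv\le2\Big(\int e^{v/\sqrt k}q(v)\,dv\Big)^{k_j}\le C.
\]
If two numbers add up to $u$, one of them has modulus at least $|u|/2$. Hence $q_k(u)\le Ck^{-1/2}e^{-|u|/(2\sqrt k)}$ and $D_k(u)\ge|u|/(2\sqrt k)-C$. This yields $Q_k(u)\ge\sqrt k|u|/4$ for $|u|\ge4C\sqrt k$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:approx}}

We use two standard facts. A convex function that can be evaluated to any precision in polynomial time can be minimized over a box to any precision in polynomial time \citep{GLS88}. The volume of a convex body has an FPRAS when the body is given by an approximate membership test, an inscribed ball and a circumscribed ball \citep{DFK91}.

Let $J=\max_{i\in A}(H_i+z_i)$, with rational $z_i$. It suffices to approximate $\int e^{-J}$. Indeed, $A=\{i\}$ and $z_i=0$ give $Z_i$. Then, by \eqref{eq:chi}, values $z_i$ within $\eps$ of $\log Z_i$ give $\chi_A$ within a factor $e^\eps$. Failure probabilities are made small by taking medians of repeated runs.

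By \eqref{eq:R}, minimizers of the $H_i$ have oscillation at most $R^2$. Since $|H_i-H_j|\le\osc$, a minimizer of $H_1$ brings every $H_i$ within $2R^2$ of its minimum. It follows that $J\ge\min J+\osc/R-3R^2$. The convex sets
\[
K_t:=\{x:x_1=0,\ J(x)\le\min J+t\}
\]
thus lie in cubes of radius $R(t+3R^2)$. On any cube of polynomial radius, $J$ is bounded by $2^{\rm poly}$, by computability and convexity, and so it has a Lipschitz constant of that order. For $t\ge\eps$, the set $K_t$ therefore contains a ball of radius $2^{-\rm poly}$ around a computable approximate minimizer. Finally,
\[
\int e^{-J}=e^{-\min J}\int_0^\infty e^{-t}\operatorname{vol}(K_t)\,dt.
\]
The volume is non-decreasing in $t$ and, by convexity, at most $t^{d-1}\operatorname{vol}(K_1)$ for $t\ge1$. Up to relative error $O(\eps)$, we may thus replace $\min J$ by a rational upper bound within $\eps$ of it, and the integral by a Riemann sum with mesh $\eps$ and polynomially many terms. Each term is a volume of the kind described above.\hfill$\square$

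\subsection{Proof of Lemma \ref{lem:nonconvex}}

Fix a strong network, for instance a large multiple of one potential, and let $w$ be the density of its increment. In series with its reversal, it forms a strong network whose increment has density $q$. We call this network a \emph{link}. A chain of $k$ links is strong, so $Q_k(u)-2k|u|$ is bounded below.

A \emph{gadget} is a function with two terminals that is a finite sum of terms
\[
V(x_I),\quad V\in\cV,\qquad\text{and}\qquad Q_k(x_v-x_u)-t(x_v-x_u),\quad t\in\mathbb Q,\ |t|\le k,
\]
which together connect all of its variables. Repetitions are allowed. Every gadget $F$ satisfies $F\ge c\osc-C$.

For every large enough integer $\beta$, the function $e^{-\beta F}$ is proportional to a marginal of the density of a network. Indeed, $\beta V$ is a network when $\beta$ is large. For a term of the second kind, subtract from the link $t/k$ times the difference of its terminals, and put $\beta k$ chains of $k$ such links in parallel. Integrating out the inner variables leaves a multiple of $q_k(u)^{\beta k}e^{\beta tu}$, as required.

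The \emph{profile} of a gadget $F$ with terminals $(i,j)$ is $u\mapsto\min\{F(x):x_j-x_i=u\}$, considered up to an additive constant. Let $\cC$ be the set of locally uniform limits of sequences of profiles that share a lower bound $c|u|-C$. It has two properties.
\begin{itemize}
\item[(C1)] It contains $Q(\cdot-b)$ for every $b\in\R$.
\item[(C2)] If a connected sum of terms $V(x_I)$, $V\in\cV$, and $g(x_v-x_u)$, $g\in\cC$, is minimized over all variables but two, the resulting function of their difference belongs to $\cC$.
\end{itemize}
Property (C1) follows from Lemma~\ref{lem:chains} by letting $t\to b/\sigma^2$. For (C2), substitute approximating gadgets for the functions $g$. Connectedness gives a common lower bound $c\osc-C$, which keeps the minimizers bounded, so the minima converge locally uniformly.

\subsubsection{The class $\cC$ contains a non-convex function}

Suppose that it does not. Let $V\in\cV$ have order $r$, fix $x_r=0$, and consider
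\[
J_b(x):=KV(x)+\sum_{l<r}Q(x_l-b_l),\qquad K\in\mathbb N,\ b\in\R^{r-1}.
\]
By (C2), minimizing $J_b$ over all free variables except $x_i$ gives $Q(x_i-b_i)$ plus a member of $\cC$, hence a strictly convex function. All minimizers of $J_b$ thus agree in each coordinate. As $b$ is arbitrary, every linear perturbation of $J_0$ has a unique minimizer.

This forces $J_0$ to be convex. Since $J_0$ is continuous and superlinear, the value of its convex envelope at $x$ is attained as $\sum_j\lambda_jJ_0(x^{(j)})$ for some convex combination $x=\sum_j\lambda_jx^{(j)}$ with positive weights. If $t$ is a subgradient of the envelope at $x$, every $x^{(j)}$ minimizes $y\mapsto J_0(y)-t^\top y$. These points must all equal $x$, so $J_0$ equals its envelope. Dividing by $K$ and letting $K\to\infty$ shows that $V$ is convex. This holds for every $V\in\cV$, a contradiction.

\subsubsection{Gadgets can encode signs and reward disagreement}

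Take $g\in\cC$ and $b,v\in\R$ with $g(b+v)+g(b-v)<2g(b)$. The functions $g_K(u):=\min_y\{g(y)+KQ(y-u-b)\}$ belong to $\cC$ and converge pointwise to $g(u+b)$. For a large $K$, the even function $P(u):=g_K(u)+g_K(-u)$ is therefore not minimized at zero. Normalize it so that $\min P=0$. Let $h>0$ be its smallest positive zero, and put $\omega:=2P(0)>0$.

For another integer $K'$, consider the even member of $\cC$
\[
W(u):=\min_y\{K'P(y)+Q(y-u)\}+Q(u)=\min_y\{K'P(y)+Q(y)/2+2Q(u-y/2)\}.
\]
Its minimizers are the points $y/2$, where $y$ minimizes $K'P+Q/2$. Comparison with $y=h$ shows that any such $y$ satisfies $|y|\le h$ and $P(y)\le Q(h)/(2K')$. Thus the minimizers of $W$ approach $\pm h/2$ as $K'\to\infty$.

Given $\eta>0$ and any sufficiently small $\delta\in(0,h/2)$, let $\Omega:=\{u:||u|-h/2|<\delta\}$. There are gadgets whose profiles $P_*$ and $W_*$ are even and satisfy
\begin{align}
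&P_*\ge-\eta,\qquad|P_*(u-v)-\omega1\{uv>0\}|\le\eta\quad\text{for }u,v\in\Omega,\label{eq:P}\\
&W_*\ge0,\qquad W_*(\pm u_*)=0\ \text{ for some positive }u_*\in\Omega,\qquad W_*\ge\omega\ \text{ outside }\Omega.\label{eq:W}
\end{align}
To see this, choose $K'$ so that all minimizers of $W$ lie in $\Omega$. Approximate $P$ and $W$ by profiles, and put each of the two gadgets in parallel with its reversal. The new profiles approximate $2P$ and $2W$ with a common linear lower bound. For a close enough approximation, the first satisfies \eqref{eq:P} and the second has all its minimizers in $\Omega$. Enough parallel copies of the second give \eqref{eq:W}.

Because of the symmetrization, integrating $e^{-\beta F}$ over the inner variables of either gadget gives an even function of the difference of the terminals.

\subsubsection{It is NP-hard to decide whether good cuts separate two vertices}

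A sign vector $s$ \emph{cuts} an edge $uv$ if $s_u\ne s_v$. There is a $\gamma_0>0$ such that, given a multigraph with $m_0$ edges and an integer $\lambda\in[m_0/2,m_0]$, it is NP-hard to distinguish whether the maximum cut size $\lambda^*$ is at least $\lambda+\gamma_0m_0$ or at most $\lambda-\gamma_0m_0$ \citep{PY91,ALMSS98}.

Add vertices $i,j,o$ and two vertices $e',e''$ for each edge $e$, and consider
\[
\sum_{e=uv}\big\{(s_i+s_j+s_u+s_v+2s_{e'}+2s_{e''})^2+2s_us_v\big\}+(4\lambda-2m_0)s_o(s_i+s_j).
\]
The minimum of the square over $s_{e'}$ and $s_{e''}$ is $2-2s_is_js_us_v$. Hence the minimum of the whole expression is $6m_0-8\lambda$ subject to $s_i=s_j$, and $6m_0-8\lambda^*$ subject to $s_i\ne s_j$. The expression has non-negative integer coefficients. Up to a constant, it is twice the number of uncut edges of a multigraph $G$ with $m=O(m_0)$ edges.

Let $\nu$ be the least number of uncut edges in $G$. We conclude that, for some fixed $\gamma\in(0,1)$, it is NP-hard to distinguish the following two cases.
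\begin{itemize}
\item[(T)] Every $s$ with fewer than $\nu+\gamma m$ uncut edges has $s_i=s_j$.
\item[(S)] Every $s$ with fewer than $\nu+\gamma m$ uncut edges has $s_i\ne s_j$.
\end{itemize}
We discard isolated vertices of $G$.

\subsubsection{The tail dependence coefficient separates the two cases}

Take $\eta=\omega\gamma/4$ and add a root variable, fixed at zero. Glue copies of the two gadgets into a gadget $F$ with terminals $(i,j)$ whose minimum over the inner variables of the copies is
\[
\sum_{uv\in E(G)}\{P_*(x_u-x_v)+W_*(x_u)+W_*(x_v)\}+m\{W_*(x_i)+W_*(x_j)\}.
\]
It has $O(m)$ variables. Let $s_u$ be the sign of $x_u$, with zero counted as positive. By \eqref{eq:P} and \eqref{eq:W}, the summand of an edge $uv$ is at least $\omega1\{s_u=s_v\}-\eta$.

Let $\mathcal B$ be the set on which $x_i\notin\Omega$, or $x_j\notin\Omega$, or the relation between $s_i$ and $s_j$ is not the one named in the case that holds. Then
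\[
F\ge\omega\nu+3\eta m\quad\text{on }\mathcal B.
\]
On the other hand, take an optimal sign vector $s$, put $x_u=s_uu_*$ and minimize over the inner variables. This gives a point with bounded coordinates at which $F\le\omega\nu+\eta m$. By continuity of the two gadgets, $F\le\omega\nu+2\eta m$ on a cube of fixed side length around it. Thus
\[
\int e^{-\beta F}\ge c^me^{-\beta(\omega\nu+2\eta m)}.
\]

Write $U=x_j-x_i$. For a fixed large $\beta_1$, the function $\beta_1F-|U|/2$ is at least the sum of the oscillations of the copies minus $Cm$. The copies have bounded size, so integration along a spanning tree whose edges lie within copies gives $\int e^{-\beta_1F+|U|/2}\le C^m$. Consequently, for $\beta\ge\beta_1$ and under the density proportional to $e^{-\beta F}$,
\[
\E\big[e^{|U|/2}1_{\mathcal B}\big]\le C^me^{-(\beta-\beta_1)(\omega\nu+3\eta m)}e^{\beta(\omega\nu+2\eta m)}\le(Ce^{-\beta\eta})^m,
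\]
where we used $\nu\le m$. The constants do not depend on $\beta$, so a fixed integer $\beta$ makes the right side at most $\delta$.

The variable $U$ is symmetric and is the increment of a network made of $O(m)$ copies of two fixed networks. Outside $\mathcal B$, we have $|U|\le2\delta$ in case (T) and $|U|\ge h-2\delta$ in case (S). Put $L$ copies of this network in series and call the increment $U_L$. By \eqref{eq:chiU},
\[
\chi(U_L)\ge\Big(\frac{(1-\delta)e^{-\delta}}{e^\delta+\delta}\Big)^L\quad\text{in case (T)},
\]
whereas
\[
\chi(U_L)\le\frac1{\E e^{U_L/2}}\le\{(1-\delta)\cosh(h/2-\delta)\}^{-L}\quad\text{in case (S)}.
\]
Recall that $h$ does not depend on $\delta$. Choose $L$ with $\cosh(h/2)^{-L}<\eps$, and then $\delta$ so small that these bounds are at least $1-\eps$ and at most $\eps$, respectively. This proves the first assertion. The reduction uses only finitely many fixed rational parameters and never evaluates a potential.

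Finally, $\E e^{U_L/2}$ is at most $2$ in case (T) and at least $1/\eps$ in case (S). If $F_L$ is the final network, with terminals $(i,j)$, this expectation is $Z_j$ for the energy $F_L+(x_i+x_j)/2$ divided by $Z_i$ for the energy $F_L+x_i$. The bound \eqref{eq:Rbound} applies to both energies. Since $\eps$ is arbitrary, the second assertion follows.\hfill$\square$

\subsection{Proof of Lemma \ref{lem:ratio}}

Counting maximum cuts is \#P-hard \citep{JS93}. It therefore suffices to find, for a simple graph on $\{1,\dots,n\}$ with edge set $E$ and an integer $1\le\lambda\le|E|$, the number $\mathcal N$ of sign vectors that cut at least $\lambda$ edges. By adding isolated vertices, we may assume that $n$ is large. Asymptotic notation refers to $n\to\infty$. Here $\kappa\ne0$, and we set
\[
\eps=n^{-5},\qquad k=\eps^{-6},\qquad\tau=k^{1-\ell},\qquad\rho=\tau\eps^5,\qquad M=n^3\rho^{-2}.
\]
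Both $k$ and $M$ are fixed powers of $n$.

\subsubsection{The ratio problem gives the joint moments of three statistics}

Let $s_1,\dots,s_n$ be independent real variables with density proportional to $q_k(\sigma\sqrt k\,s)^2$. Define the even, non-negative functions $\phi_1(s):=D_k(\sigma\sqrt k\,s)$ and $\phi_2(s):=2D_{2k}(\sigma\sqrt k\,s)$, and put
\[
S_1:=\sum_i\phi_1(s_i),\qquad S_2:=\sum_i\phi_2(s_i),\qquad S_3:=\sum_{ij\in E}\phi_1(s_i-s_j),\qquad X_l:=e^{-S_l}\in(0,1].
\]
For integers $a_1,a_2,a_3\ge0$, form a graph $G$ as follows. Join a root to each vertex $i$ by two basic paths of length $k$, by $a_1$ further paths of length $k$, and by $2a_2$ paths of length $2k$. Join the ends of each edge of $E$ by $a_3$ paths of length $k$. Obtain $G'$ from $G$ by reattaching both ends of every non-basic path to the root.

These graphs form an input to the ratio problem. A path of length $k$ between $u$ and $v$ contributes the factor $q_k(x_u-x_v)$, and the corresponding cycle contributes $q_k(0)$. Hence
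\begin{equation}\label{eq:moments}
\E[X_1^{a_1}X_2^{a_2}X_3^{a_3}]=T(G)/T(G').
\end{equation}

We also need $\kappa$. Applied to graphs made of two cycles with a common vertex, the ratio problem gives
\[
\frac{q_k(0)q_{3k}(0)}{q_{2k}(0)^2}=\frac2{\sqrt3}\big\{1+\kappa h_0(1+3^{1-\ell}-2^{2-\ell})\tau+O(\tau/k)\big\},
\]
by \eqref{eq:edge}. The coefficient of $\kappa\tau$ is non-zero, so this determines $\kappa$ within $O(1/k)$. Since $n\tau/k=o(\rho)$, formula \eqref{eq:D} lets us compute a rational point $z^*\in[0,1]^2$ within $o(\rho)$ of $(e^{-n\phi_1(\eps)},e^{-n\phi_2(\eps)})$.

\subsubsection{Two statistics force the variables to be nearly binary}

Let $\Delta_p:=\sum_i(s_i^p-\eps^p)$. If all $|s_i|\le2\sqrt n\,\eps$, then \eqref{eq:D} gives
\begin{equation}\label{eq:system}
\begin{aligned}
S_1-n\phi_1(\eps)&=\alpha_1\Delta_2-\kappa h_4\tau\Delta_4+o(\rho),\\
S_2-n\phi_2(\eps)&=\alpha_2\Delta_2-2^{-\ell}\kappa h_4\tau\Delta_4+o(\rho),
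\end{aligned}
\end{equation}
where $\alpha_1,\alpha_2=1/2+O(\tau)$. Indeed, the remainders are $O(n^4\tau\eps^6)=O(\rho/n)$.

Consider the event $\mathcal G:=\{\|(X_1,X_2)-z^*\|_2\le\rho\}$. Since $z^*\to(1,1)$, both left sides in \eqref{eq:system} are $O(\rho)$ on $\mathcal G$. In particular, $\phi_1(s_i)\le S_1\le n\eps^2$ for every $i$. By \eqref{eq:edge} this forces $|s_i|\le1$, and then by \eqref{eq:D} it forces $|s_i|\le2\sqrt n\,\eps$. So \eqref{eq:system} applies on $\mathcal G$.

As a linear system in $(\Delta_2,\tau\Delta_4)$, its matrix converges to an invertible one. Hence $\Delta_2=O(\rho)$ and $\Delta_4=O(\eps^5)$, and
\[
\sum_i(s_i^2-\eps^2)^2=\Delta_4-2\eps^2\Delta_2=O(\eps^5).
\]
Thus $|s_i|=\eps\{1+O(\sqrt\eps)\}$ for all $i$. Let $\Lambda$ be the number of edges of $E$ cut by the signs of the $s_i$. As $n^2\sqrt\eps\to0$, another use of \eqref{eq:D} gives
\begin{equation}\label{eq:cut}
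X_3=1-2\eps^2\{\Lambda+o(1)\}\qquad\text{uniformly on }\mathcal G.
\end{equation}

Conversely, let $\mathcal G_0$ be the event that $\eps\le|s_i|\le\eps+\rho$ for all $i$. By \eqref{eq:edge}, its probability is at least $(c\rho)^n\ge2^{-n^2}$. By \eqref{eq:system}, we have $\|(X_1,X_2)-z^*\|_2\le\rho/2$ on $\mathcal G_0$.

\subsubsection{A polynomial in the three statistics counts cuts}

Put $z_0:=1-2\eps^2(\lambda-1/2)$ and
\[
\Pi:=\big(1-\tfrac12\|(X_1,X_2)-z^*\|_2^2\big)^M,\qquad\Psi:=\sum_{0\le j\le Mz_0}\binom MjX_3^j(1-X_3)^{M-j}.
\]
Both take values in $[0,1]$. Reweight the law of $(s_1,\dots,s_n)$ by $\Pi/\E\Pi$. Since $\Pi$ depends only on the moduli $|s_i|$, the signs remain independent and uniform. By comparison with $\mathcal G_0$, the complement of $\mathcal G$ now has probability at most
\[
2^{n^2}\Big(\frac{1-\rho^2/2}{1-\rho^2/8}\Big)^M\le2^{n^2}e^{-3n^3/8}.
\]
On $\mathcal G$, equation \eqref{eq:cut} gives $X_3\le z_0-\rho$ if $\Lambda\ge\lambda$, and $X_3\ge z_0+\rho$ otherwise. Hoeffding's inequality for the binomial law then yields $|\Psi-1\{\Lambda\ge\lambda\}|\le e^{-2n^3}$. Therefore
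\[
2^n\,\frac{\E[\Pi\Psi]}{\E\Pi}=\mathcal N+o(1).
\]
The polynomials $\Pi$ and $\Pi\Psi$ have three variables, degree $O(M)$ and rational coefficients of polynomial bit length. Moreover, $\E\Pi\ge2^{-n^2}e^{-n^3}$. Polynomially many of the moments \eqref{eq:moments}, each to polynomially many digits, thus determine $\mathcal N$.\hfill$\square$

\subsection{Proof of Lemma \ref{lem:reduction}}

All networks are now convex. Their increments have log-concave densities, since marginals of log-concave densities are log-concave \citep{P73}.

\subsubsection{Some strong network has a non-normal increment}

Let $V\in\cV$ be non-quadratic, of order $r$, and choose an integer $\theta$ with $\theta V\ge4\osc-C$. Fix $x_r=0$ and let $K(t):=\log\int e^{t^\top x-\theta V(x)}dx$, for $t\in\R^{r-1}$ with $\|t\|_1<1$. For rational $t$, the function $\theta V(x)-\sum_{l<r}t_l(x_l-x_r)$ is a strong network. With terminals $(r,l)$, its increment has third cumulant $\partial_l^3K(t)$.

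If all these increments were normal, then $\partial_l^3K$ would vanish for every $l$, and the analytic function $K$ would be a polynomial. By Marcinkiewicz's theorem, a characteristic function that is the exponential of a polynomial belongs to a normal law \citep{Luk70}. Every linear function of $x$ would then be normal under the density proportional to $e^{-\theta V}$, and $V$ would be quadratic.

Hence one of these increments has a non-normal density $w$. As before, the \emph{link} is its network in series with the reversal, and the increment of the link has density $q$.

\subsubsection{Exponentially small increments can be constructed}

We claim that, given a large integer $L$, one can construct in time polynomial in $L$ a network with a symmetric increment $\zeta$ such that
\begin{equation}\label{eq:noise}
\E e^{|\zeta|/\delta}\le C,\qquad\E\zeta^2\ge2^{-CL},\qquad\text{where }\delta=\delta_02^{-L}
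\end{equation}
and $\delta_0$ is a constant.

Let $v(u):=\min\{V(x):x_2-x_1=u\}$. This function is convex and tends to infinity with $|u|$. On bounded intervals, it can be evaluated to any precision in polynomial time by convex minimization. Put $\Delta(u,t):=v(u+t)+v(u-t)-2v(u)$, and fix an integer $\delta_0$ with $\Delta(0,\delta_0)\ge1$. We have
\[
\Delta(u,2t)=\Delta(u-t,t)+2\Delta(u,t)+\Delta(u+t,t).
\]
If the left side is at least $b>0$, one of the three second differences on the right is at least $b/4$, and approximate evaluation finds one that is at least $b/8$. After $L$ such steps, we obtain a rational $u_0$ with $|u_0|\le\delta_0$ and $\Delta(u_0,\delta)\ge8^{-L}$.

Choose a rational $t$ so close to $\{v(u_0+\delta)-v(u_0-\delta)\}/(2\delta)$ that $v(u)-tu$ is larger at both points $u_0\pm\delta$ than at $u_0$, by at least $8^{-L}/4$. The number $t$ is bounded uniformly in $L$. Write $U=x_2-x_1$, let $J$ be $V-tU$ minus its minimum, and put $F:=8^{L+1}J$. Convexity of $v$ gives
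\[
F/2\ge|U-u_0|/\delta-1.
\]
We also have $J\ge0$ and $J\ge c\osc-C-C|U|$. For large $L$, it follows that $F\ge F/2+(2/c)J\ge2\osc-C$. So $F$ is a network, and its minimizers have bounded oscillation, uniformly in $L$.

Since $F$ is convex with minimum zero, a dilation by a factor two about a minimizer gives $\int e^{-F/2}\le2^{r-1}\int e^{-F}$. Hence $\E e^{|U-u_0|/\delta}\le2^{r-1}e$. Near a minimizer, $J$ is Lipschitz uniformly in $L$, so $\int e^{-F}\ge2^{-CL}$ and the density of $U$ is at most $2^{CL}$. Putting $F$ in series with its reversal now gives \eqref{eq:noise}.

This network will be attached in series to a network made of links. To bound $R$ in \eqref{eq:Rbound}, take $x^0$ equal to zero on the links and to suitably translated minimizers on the two copies of $F$. The resulting instance has polynomial size.

\subsubsection{Two tail dependence coefficients reveal a density}

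Let $U$ now be the increment between two vertices of a connected multigraph with $m$ edges, each of which carries a link. Loops only contribute constant factors and are omitted from the network. The density $p$ of $U$ is even and log-concave. Put
\[
\psi(U):=\frac{p(0)}{\E e^{U/2}}.
\]
Both $p(0)$ and $\E e^{U/2}$ lie between $2^{-Cm}$ and $2^{Cm}$. Indeed, each is a ratio of two integrals. These are bounded above by keeping a spanning tree and using $q\le q(0)$ on the other edges, and below by restricting the variables to $[0,1]$.

For all real $u$ and $z$,
\[
e^{-|u|/2}\cosh(z/2)-\tfrac12\big(e^{-|u+z|/2}+e^{-|u-z|/2}\big)=\sinh\big((|z|-|u|)_+/2\big).
\]
Let $\zeta$ be as in \eqref{eq:noise} and independent of $U$. By \eqref{eq:chiU} and the symmetry of $\zeta$,
\begin{equation}\label{eq:difference}
\chi(U)-\chi(U+\zeta)=\frac{\int p(u)g(u)\,du}{\E e^{U/2}\,\E e^{\zeta/2}},\qquad g(u):=\E\sinh\big((|\zeta|-|u|)_+/2\big).
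\end{equation}
The total mass of $g$ is $4\E\{\cosh(\zeta/2)-1\}\ge\E\zeta^2/2\ge2^{-CL}$. By \eqref{eq:noise}, its mass outside $[-\sqrt\delta,\sqrt\delta]$ is at most $Ce^{-1/(2\sqrt\delta)}$, which is a fraction $O(\sqrt\delta)$ of the total.

Next, we have
\[
p(0)\{1-4p(0)|u|\}\le p(u)\le p(0).
\]
Only the lower bound for $0<p(0)u\le1/4$ needs proof. If $p(u)=p(0)e^{-a}$ with $a>0$, log-concavity gives $p(z)\le p(0)e^{-az/u}$ for $z\ge u$. Integrating over the positive half-line yields $1/2\le p(0)u(1+1/a)$, so $a\le4p(0)u$, as needed.

Inserting these estimates in \eqref{eq:difference}, we obtain
\[
\chi(U)-\chi(U+\zeta)=b_\zeta\,\psi(U)\{1+O(2^{Cm-L/2})\},
\]
where $b_\zeta:=\int g/\E e^{\zeta/2}\ge2^{-CL}$ does not depend on $U$. Take $L$ to be a large multiple of $m+N$. For two such increments $U$ and $U'$ with at most $m$ edges each, four tail dependence coefficients, each to $O(m+N)$ digits, then give $\psi(U')/\psi(U)$ with relative error $2^{-N}$.

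\subsubsection{Contracting edges solves the ratio problem}

Let $G$ be connected and bridgeless, with $n\ge2$ vertices and $m$ edges, and let $e=ij$ be an edge that is not a loop. Let $U$ be the increment between $i$ and $j$ in the connected multigraph $G-e$. Adding one link in series gives $U'=U+\xi$, where $\xi$ has density $q$. The densities of $U$ and $U'$ at zero are $T(G/e)/T(G-e)$ and $T(G)/T(G-e)$, where $G/e$ is obtained by contracting $e$. Thus
\[
\frac{\psi(U')}{\psi(U)}=\frac{T(G)}{T(G/e)\,\E e^{\xi/2}}.
\]
The multigraph $G/e$ is again connected and bridgeless. After $n-1$ contractions, one vertex with $m-n+1$ loops remains. The product of the $n-1$ ratios is therefore
\[
\frac{T(G)}{q(0)^{m-n+1}\,(\E e^{\xi/2})^{n-1}},
\]
and it can be found to any number of significant digits in polynomial time from exact values of tail dependence coefficients. The denominator depends only on $n$ and $m$, so it cancels in $T(G)/T(G')$.\hfill$\square$

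\end{document}
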